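# The Implicit Bias of Subspace Perturbation in Zeroth-Order Optimization: Margins, Games and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods often confine each perturbation to a low-rank, sparse or block subspace. Park et al. showed that the three choices have the same expected *subspace alignment*, and recommended blocks for their low cost. We ask whether they also learn the same classifier. For logistic regression with margin $\gamma$ and a fixed smoothing parameter $\mu$, they do not. Low-rank perturbation converges almost surely to the max-margin direction at every constant step size. A scheme has this property exactly when the whole distribution of its alignment is independent of direction. Under sparse and block perturbations, the training examples instead play a matrix game. If $\gamma\ge\mu^2$, the loss tends to zero and the asymptotic angle to the max-margin direction is at most $\mu^2/(2\gamma)$. However, on an open set of six-point datasets, the classifier almost surely **oscillates forever** with amplitude $\Omega(\mu^2/\gamma)$, for every step size, batch size and initialization. If $\gamma\le c\mu^2$, even the loss can fail to vanish. Every matrix game can be embedded approximately, so computing a candidate limit is PPAD-hard. Letting $\mu$ decay at any rate restores the max-margin limit.

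## 1 Introduction

ZO optimization updates a model from loss values alone [3, 4]. It allows language models to be fine-tuned with roughly the memory needed for inference [2].

Park et al. [1] study three ways of restricting the perturbation: a uniformly random subspace, a random coordinate mask, and a random block. They attribute the speed of convergence to the subspace alignment, whose mean is the same in all three cases. They therefore adopt the cheapest option, block coordinate descent (MeZO-BCD), and run it with a constant step size and a constant $\mu$.

Speed is only part of the comparison. When many classifiers fit the data, the optimizer selects one. Gradient descent and SGD select the max-margin classifier [5, 6, 7], and stationarity bounds cannot tell whether a ZO method does the same. This leads to our question:

> *Do subspace perturbations with the same mean alignment learn the same classifier?*

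We answer it for separable logistic regression. All statements about the dynamics concern the stochastic iterates themselves, with no continuous-time approximation.

- **A criterion for the max-margin bias.** A scheme finds the max-margin direction on all separable data if and only if the distribution of an example's alignment does not depend on the example. Every other scheme obeys an $O(\mu^2/\gamma)$ bound on the angle when $\gamma\ge\mu^2$.
- **A game in place of the SVM.** Limiting directions are Nash equilibria of a game among the examples. Two blocks suffice to embed any matrix game.
- **Perpetual oscillation.** For sparse and block perturbations, a limiting classifier need not exist. The oscillation matches the upper bound up to a constant, and $\mu^2$ is the right order for the margin condition. For small steps, the oscillation also occurs under the reshuffled block order of MeZO-BCD.

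## 2 Preliminaries

**Notations.** Labels are absorbed into the examples $x_1,\dots,x_n\in\mathbb R^d$, with $d\ge2$. Let $\ell(z)=\log(1+e^{-z})$. We write $\mathcal L(\theta;\mathcal B)$ for the average of $\ell(x_i^\top\theta)$ over $i\in\mathcal B$, and $\mathcal L(\theta)$ for the full average. The margin is $\gamma=\max_{\|w\|=1}\min_i x_i^\top w$, attained at $w_\star$. The symbol $\mathbb E_t$ denotes expectation given the history before step $t$.

**Subspace ZO-SGD.** With $u_t\sim\mathcal N(0,I_d)$, the method of [1] is
$$\theta_{t+1}=\theta_t-\alpha\,\frac{\mathcal L(\theta_t+\mu M_tu_t;\mathcal B_t)-\mathcal L(\theta_t-\mu M_tu_t;\mathcal B_t)}{2\mu}\,M_tu_t .$$

**Three Instantiations.** Put $p=s/d$.

1. *Low-rank:* $M$ projects onto a uniformly random $s$-dimensional subspace. The case $s=d$ is MeZO.
2. *Sparse:* $M$ is diagonal with independent Bernoulli$(p)$ entries.
3. *Block:* $M$ projects onto one of $N=d/s$ disjoint coordinate blocks, chosen uniformly.

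A *mask* is a sparse scheme with $p\le1/2$ or a block scheme with $N\ge2$. It has *room for $k$ pairs* if $d\ge2k+2$ (sparse) or $s\ge k+1$ (block).

## 3 Theory of the Implicit Bias

### 3.1 Setting and Assumptions

- **(C-1)** $\|x_i\|\le1$ for all $i$, and $\gamma>0$.
- **(C-2)** The $M_t$ are i.i.d. orthogonal projections with $\mathbb EM_t=pI_d$ and $p>0$. The $\mathcal B_t$ are uniform subsets of a fixed size. All $M_t,u_t,\mathcal B_t$ are independent.
- **(C-3)** The constants $\alpha,\mu>0$ and the initial point $\theta_1$ are arbitrary.

Data of radius $R$ reduce to (C-1) on replacing $(\mu,\gamma,\alpha)$ by $(\mu R,\gamma/R,\alpha R^2)$.

### 3.2 Directional Convergence Analysis

The Hessian of one example's loss is a multiple of $xx^\top$. Its subspace alignment, in the sense of [1], is therefore
$$\rho(x)=\|Mx\|^2/\|x\|^2 .$$
Condition (C-2) says that $\mathbb E\rho(x)=p$ for every $x\neq0$. Fluctuations of $\rho(x)$ can still turn the mean update away from $x$.

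**Definition 3.1 (Distortion).** The mean update contributed by $x_i$ at margin $z$ is
$$\bar g_i(z)=\mathbb E\Big[\frac{\ell(z-\mu x_i^\top Mu)-\ell(z+\mu x_i^\top Mu)}{2\mu}Mu\Big].$$
Write $\bar g_i(z)=m_i(z)\,(x_i+x_i^\perp(z))$ with $x_i^\perp(z)\perp x_i$. Lemma B.1 shows that $m_i>0$. The *distortion* is $\delta=\max_i\sup_z\|x_i^\perp(z)\|$.

**Proposition 3.2 (Size of the Distortion).**

1. If the law of $Mu$ is orthogonally invariant, then $\delta=0$.
2. If $\|Mx_i\|^2$ lies in an interval of length $\Omega$, then $\|x_i^\perp(z)\|\le\frac12\|x_i\|(e^{\mu^2\Omega/2}-1)$. In particular, $2\delta\le e^{\mu^2/2}-1$ always holds.
3. For the sparse scheme, one may also take $\Omega=2\|x_i\|_\infty^2$ in this bound.

**Theorem 3.3 (Angle to the Max-Margin Direction).** Assume (C-1)–(C-3) and $\gamma>2\delta$. Then, almost surely, $\mathcal L(\theta_t)\to0$ and
$$\limsup_{t\to\infty}\angle(\theta_t,w_\star)\le\arctan\frac{\delta}{\gamma-\delta}.$$
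If $\gamma\ge\mu^2$, the hypothesis holds for every scheme and the bound is at most $\mu^2/(2\gamma)$.

**Corollary 3.4 (Criterion).** Fix $\alpha$, $\mu$ and a scheme satisfying (C-2). The following are equivalent.

1. On every dataset satisfying (C-1), $\theta_t/\|\theta_t\|\to w_\star$ almost surely.
2. The distribution of $\rho(x)$ is the same for all $x\ne0$.
3. The law of $Mu$ is orthogonally invariant.

**Observation.** The low-rank scheme and MeZO meet this criterion, however large $\alpha$ and $\mu$ are. The sparse scheme has small distortion when the features are spread over many coordinates. For the block scheme, the bound depends on how unevenly an example's norm is divided among the blocks.

### 3.3 The Game Among the Examples

At large margins, $\bar g_i(z)\approx e^{-z}\tilde x_i$, where
$$\tilde x=\mathbb E\big[e^{\mu^2\|Mx\|^2/2}Mx\big].$$
An example thus measures its margin along $x_i$ but moves the parameters along $\tilde x_i$, which favors the subspaces where its alignment is high.

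**Definition 3.5 (Equilibrium Direction).** A unit vector $w$ is an *equilibrium direction* if it is a positive multiple of $\sum_i\pi_i\tilde x_i$ for some probability vector $\pi$ supported on $\arg\min_i x_i^\top w$.

Such a $\pi$ is a symmetric Nash equilibrium for the cost matrix $K_{ij}=x_i^\top\tilde x_j$. When $\tilde x_i\parallel x_i$ for all $i$, the definition is the optimality condition of the SVM, and its only solution is $w_\star$.

**Proposition 3.6 (Limits Are Equilibria).** Under the hypotheses of Theorem 3.3, almost surely, if $\theta_t/\|\theta_t\|$ converges then its limit is an equilibrium direction.

**Theorem 3.7 (Every Game Occurs).** Let $\mu^2\le1/2$, $A\in[0,1]^{k\times k}$ and $\varepsilon\in(0,1)$, and take a mask with room for $k$ pairs. There are $2k$ explicit examples with margin at least $1/2$, and orthonormal vectors $f_1,\dots,f_k$, with the following property. For every equilibrium direction $w$, the probability vector $q\propto(|f_j^\top w|)_j$ satisfies
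$$q^\top Aq\le\min_i(Aq)_i+\varepsilon .$$
Consequently, for fixed $\mu$, approximating an equilibrium direction to inverse-polynomial accuracy is PPAD-hard, already with two blocks.

**Remark on the Construction.** Each strategy is represented by two examples whose private components point in opposite directions and have different lengths. Their updates cancel along that line. Their distortions differ and leave a net update in an orthogonal direction. The pair then acts as one example that measures its margin along a freely chosen vector, whatever direction it updates.

## 4 Revisiting Sparse and Block Perturbations

### 4.1 Why the Classifier Need Not Converge

Our main result embeds an unstable rock–paper–scissors game.

**Theorem 4.1 (Perpetual Oscillation).** There is an absolute constant $c>0$ with the following property. Take a mask with room for three pairs, and let $\mu^2\le\gamma\le1/2$. There is a six-point dataset of margin $\gamma$ such that, on it and on all sufficiently close datasets, the following hold almost surely for every step size, batch size and initial point:

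1. $\mathcal L(\theta_t)\to0$.
2. Every limit point of $\theta_t/\|\theta_t\|$ is at distance at least $c\mu^2/\gamma$ from $w_\star$.
3. The set of limit points has diameter at least $c\mu^2/\gamma$.
4. Among three fixed test points, at least one changes its predicted label infinitely often.

**Theorem 4.2 (Small Margins).** There is an absolute constant $c>0$ such that, for every mask with room for one pair, every $\mu\le1$ and every $0<\gamma\le c\mu^2$, some two-point dataset of margin $\gamma$ satisfies $\mathbb P(\mathcal L(\theta_t)\to0)=0$. This holds for every step size, batch size and initial point.

**Novelty.** The closest result on ZO implicit bias [10] identifies a regularizer for dense perturbations. Theorem 4.1 shows that, for masks, there may be no limiting classifier for a regularizer to describe. At $\gamma=\mu^2$, the oscillation has constant size however small $\mu$ is. Together, Theorems 4.1 and 4.2 show that both the angle $\mu^2/\gamma$ and the margin condition $\gamma\gtrsim\mu^2$ in Theorem 3.3 are optimal up to constants.

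### 4.2 Consequences for MeZO-BCD

In practice, MeZO-BCD visits its blocks without replacement. The phenomenon persists under this order.

**Proposition 4.3 (Sweeps).** Suppose each sweep of $N$ steps visits every block once, in a fixed or independently reshuffled order. Then Theorem 3.3, Proposition 3.6 and Theorem 4.1 hold for all sufficiently small $\alpha$.

There are two simple conditions under which the direction does converge.

**Proposition 4.4 (Restoring Convergence).** Assume (C-1) and (C-2), and let $\alpha>0$ be arbitrary.

1. If $\mu$ is replaced by any deterministic positive sequence $\mu_t\to0$, then $\theta_t/\|\theta_t\|\to w_\star$ almost surely.
2. For the block scheme with fixed $\mu$, suppose $\gamma>2\delta$ and every example has norm $r_j$ in block $j$. Then $\theta_t$ converges almost surely in direction to the solution of
$$\min_\theta\sum_je^{-\mu^2r_j^2/2}\|\theta^{(j)}\|^2\quad\text{subject to}\quad x_i^\top\theta\ge1\ \text{ for all } i.$$

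## 5 Discussion

### 5.1 The Distribution of Alignment

Park et al. view the spread of block alignments as an opportunity for adaptive selection. Our results show that it already matters under uniform selection. If all examples have the same block norms, the method maximizes a margin that favors the well-aligned blocks. If their block norms differ, the examples reweight the blocks differently, and the classifier can cycle. This does not conflict with the stationarity bound in [1], where $\mu$ shrinks with the horizon.

### 5.2 Limitations

The results are asymptotic and concern linear models. The effects are small when $\mu^2\ll\gamma$, and they develop slowly because $\|\theta_t\|$ grows logarithmically. We report no experiments and make no claim about their size in language models. The constants are not sharp, and sweeps are covered only for small steps. Theorem 3.7 concerns equilibrium directions and does not assert that the iterates reach one.

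## 6 Conclusion

Equal mean alignment does not imply equal implicit bias. Orthogonally invariant perturbations always find the max-margin classifier. Sparse and block perturbations approximate it to order $\mu^2/\gamma$ when $\gamma\ge\mu^2$, and can oscillate forever at that scale.

# Supplementary Materials

## A Related Works

**Bias of Zeroth-Order Methods.** The $O(\mu^2)$ bias of central differences is classical [3]. For a small probing radius, the mean flow can be treated as a perturbation of gradient flow [13]. Zhang et al. [10] show that dense ZO methods favor minimizers with small Hessian trace on convex losses. Their argument requires the mean update to be the gradient of a smoothed loss. Other work studies how the perturbation law affects variance [12] and stability on quadratics [11]. We know of no earlier analysis of the limiting direction of subspace ZO methods.

**Implicit Bias on Separable Data.** Max-margin convergence is known for gradient descent [5], small-step SGD [6] and large-step gradient descent [7]. Loss convergence for large-step SGD is studied in [14]. Lemma B.2 combines the residual of [5] with the classical perceptron argument. That a change of geometry changes the maximized margin, as in Proposition 4.4(2), is familiar from [9]. Example weights have been interpreted through mirror descent [8] and Lotka–Volterra systems [16], in both cases with symmetric interactions. AdaBoost's example weights can cycle and yield a suboptimal margin [15].

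**Learning in Games.** Cycling time averages in unstable rock–paper–scissors games, and the Lyapunov function $\Psi_0$ used below, come from the theory of fictitious play and replicator dynamics [17, 18]. Our contribution is to realize such games in subspace ZO-SGD and to control the stochastic iterates from every initial point.

## B Proofs for Convergence

### B.1 Technical Lemmas

We use two standard facts.

**(M)** [22] Consider a sum of martingale differences with finite conditional variances, and let $Q_t$ be the sum of those variances. Almost surely, the sum converges on $\{Q_\infty<\infty\}$ and is $o(Q_t)$ on $\{Q_\infty=\infty\}$.

**(RS)** [21] Suppose nonnegative adapted sequences satisfy $\mathbb E_tF_{t+1}\le F_t-a_t+b_t$, with $\sum b_t<\infty$ almost surely. Then $F_t$ converges and $\sum a_t<\infty$ almost surely.

Put $\varphi(z)=-\ell'(z)=1/(1+e^z)$ and $\varphi_r(z)=\mathbb E\varphi(z+\sqrt r\,g)$, where $g\sim\mathcal N(0,1)$. Since $|\varphi'|,|\varphi''|\le\varphi$, the heat equation gives
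$$|\varphi_r'|\le\varphi_r\le1,\qquad|\partial_r\log\varphi_r|\le\tfrac12.\tag{1}$$
Also put
$$z_{i,t}=x_i^\top\theta_t,\quad G_t=\sum_i\varphi(z_{i,t}),\quad\Delta_t=\theta_{t+1}-\theta_t,\quad U_t=\|u_t\|^2e^{\mu\|u_t\|}.$$
The $U_t$ are i.i.d. and have all moments. In this appendix, constants may depend on the data and the parameters.

**Lemma B.1.** We have $\bar g_i(z)=\mathbb E[\varphi_{\mu^2\|Mx_i\|^2}(z)Mx_i]$. The function $m_i$ is decreasing, $|m_i'|\le m_i$, and $e^{-\mu^2/2}\le m_i/(p\varphi)\le e^{\mu^2/2}$. Moreover,
$$\|\Delta_t\|\le\alpha G_tU_t,\qquad\mathbb E_t\Delta_t=\frac\alpha n\sum_i\bar g_i(z_{i,t})=\frac\alpha n\sum_ie^{-z_{i,t}}\tilde x_i+O\Big(\sum_ie^{-2z_{i,t}}\Big).\tag{2}$$

*Proof.* The formula for $\bar g_i$ is Gaussian integration by parts, conditional on $M$. It gives $m_i(z)=\mathbb E[\varphi_{\mu^2\|Mx_i\|^2}(z)\rho(x_i)]$, so the claims about $m_i$ follow from (1). The first bound in (2) follows from $|\ell(z+h)-\ell(z-h)|\le2|h|e^{|h|}\varphi(z)$. For the expansion, $|\varphi(z)-e^{-z}|\le e^{-2z}$ implies $|\varphi_r(z)-e^{-z+r/2}|\le e^{-2z+2r}$. ∎

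**Lemma B.2.** Let the $x_i$ have margin $\gamma>0$. Let $m_i$ be any decreasing $C^1$ functions with $|m_i'|\le m_i$ and $c\varphi\le m_i\le C\varphi$. Put $W_t=\sum_im_i(z_{i,t})$ and $S_t=\sum_{l<t}W_l$. Suppose an adapted process satisfies
$$\mathbb E_t\Delta_t=\sum_im_i(z_{i,t})x_i+\xi_t,\qquad\mathbb E_t\|\Delta_t\|^3\le CW_t^3,$$
with $\limsup\|\xi_t\|/W_t\le\delta<\gamma/2$ almost surely. Then, almost surely, $S_t\to\infty$, $\|\theta_t\|\asymp S_t\asymp\log t$, $\sum W_t^2<\infty$, and the angle bound of Theorem 3.3 holds.

*Proof.* **Step 1: progress along $w_\star$.** Since $W_t$ is bounded, the conditional variances of the increments sum to at most $CS_t$. On $\{S_\infty<\infty\}$, fact (M) shows that $\theta_t$ converges. Then $W_t$ has a positive limit, which is a contradiction. So $S_t\to\infty$, and (M) gives
$$w_\star^\top\theta_t\ge(\gamma-\delta-o(1))S_t,\qquad\|\theta_t\|=O(S_t).\tag{3}$$

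**Step 2: the residual.** By SVM duality, $w_\star/\gamma=\sum_i\beta_ix_i$, where $\beta_i\ge0$ and $\beta_i=0$ unless $x_i^\top w_\star=\gamma$. Let $r_t=\theta_t-(\log t)w_\star/\gamma$ and $h=x_i^\top r_t$. Then $z_{i,t}\ge\log t+h$, with equality if $\beta_i>0$. We claim that, for all $t$ beyond a deterministic threshold,
$$\big(m_i(z_{i,t})-\beta_i\log(1+1/t)\big)h\le C/t.\tag{4}$$

- If $h\ge0$, the left side is at most $Che^{-h}/t$.
- If $h<0$ and $\beta_i=0$, it is negative.
- If $h<0$ and $\beta_i>0$, then $m_i(z_{i,t})\ge c\min(1,e^{|h|}/t)$. This exceeds $\beta_i/t$ once $|h|$ exceeds a constant $h_0$, and the left side is then negative. Otherwise it is at most $\beta_ih_0/t$.

For $R\ge1$, the function $\psi(r)=\sqrt{R^2+\|r\|^2}$ is 1-Lipschitz, has gradient $r/\psi(r)$, and has Hessian at most $I/R$. Summing (4) over $i$ gives
$$\mathbb E_t\psi(r_{t+1})\le\psi(r_t)+\|\xi_t\|+\frac CR\Big(W_t+\frac1t\Big).$$
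The conditional variance of $\psi(r_{t+1})$ is at most $CW_t$. Sum over time, apply (M), and let $R\to\infty$ through the integers. This yields $\|r_t\|\le(\delta+o(1))S_t+o(\log t)$.

Since $(\log t)/\gamma\le\|\theta_t\|+\|r_t\|$, we get $\log t=O(S_t)$. Hence $\|r_t\|\le(\delta+o(1))S_t$. Together with (3), this proves the angle bound and
$$(\gamma-2\delta-o(1))S_t\le(\log t)/\gamma.$$
In particular, $\liminf W_t=0$.

**Step 3: square summability.** Let $F(\theta)=\sum_i\int_{x_i^\top\theta}^\infty m_i$ and $F_t=F(\theta_t)$. Then $W_t\le CF_t$, $\|\nabla F(\theta_t)\|\ge\gamma W_t$, and $\|\nabla^2F(\theta_t+y)\|\le C(W_t+\|y\|)$. When $\|\xi_t\|\le\gamma W_t/2$, Taylor's theorem gives
$$\mathbb E_tF_{t+1}\le F_t-\tfrac12\gamma^2W_t^2+CW_t^3 .$$
For a small constant $\epsilon>0$, the process $\bar F_t=\min(F_t,\epsilon)$ therefore satisfies
$$\mathbb E_t\bar F_{t+1}\le\bar F_t-\tfrac14\gamma^2W_t^2\,\mathbb 1\{F_t<\epsilon\}+C\,\mathbb 1\{\|\xi_t\|>\gamma W_t/2\}.$$
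The last term vanishes eventually, so (RS) applies. The limit of $\bar F_t$ is zero because $\liminf W_t=0$. Hence $\sum W_t^2<\infty$. ∎

**Lemma B.3 (Chain Rule).** Suppose (2) holds and $\sum G_t^2<\infty$ almost surely. If $V$ is $C^2$ with bounded gradient and Hessian, then
$$V(\theta_t)-\frac\alpha n\sum_{l<t}\sum_ie^{-z_{i,l}}\,\nabla V(\theta_l)^\top\tilde x_i$$
converges almost surely.

*Proof.* We have $\sum\mathbb E_t\|\Delta_t\|^2<\infty$. Hence $\sum\|\Delta_t\|^2<\infty$, which controls the Taylor remainders, and the martingale part converges by (M). The error in (2) is summable because $e^{-z}\le2\varphi(z)$ for $z\ge0$. ∎

### B.2 Proof of Proposition 3.2

In case 1, $\bar g_i(z)$ is fixed by every orthogonal map fixing $x_i$, so it is parallel to $x_i$.

In case 2, (1) places $\phi=\varphi_{\mu^2\|Mx_i\|^2}(z)$ in an interval $[a,b]$ with $b/a\le e^{\mu^2\Omega/2}$. For a unit vector $y\perp x_i$, we have $\mathbb E\,y^\top Mx_i=0$. By Cauchy–Schwarz,
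$$y^\top\bar g_i=\mathbb E\big[(\phi-\tfrac{a+b}2)(My)^\top Mx_i\big]\le\tfrac{b-a}2\,p\|x_i\|.$$
Dividing by $m_i\ge pa$ proves the bound.

In case 3, coordinate $j$ of $\bar g_i$ is $p\,x_{ij}\,\mathbb E[\phi\mid M_{jj}=1]$. By (1), each conditional mean is within a factor $e^{\mu^2\|x_i\|_\infty^2/2}$ of $\mathbb E\phi$. Subtracting the midpoint of their range gives the bound in the same way. ∎

### B.3 Proofs of Theorem 3.3 and Corollary 3.4

For the theorem, apply Lemma B.2 to the functions $(\alpha/n)m_i$. The loss vanishes because $W_t\to0$. If $\mu^2\le\gamma\le1$, then $\delta\le\frac12(\sqrt e-1)\mu^2<\mu^2/3$, which gives the last assertion.

For the corollary, let
$$\Phi(x)=\mathbb Ee^{\mu x^\top Mu}=\mathbb Ee^{\mu^2\|x\|^2\rho(x)/2}.$$
By uniqueness of moment generating functions, statements 2 and 3 are each equivalent to $\Phi$ being radial near zero. Statement 3 implies statement 1 because $\delta=0$.

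Conversely, take a dataset consisting of one short vector $x$. Proposition 3.2 gives $2\delta<\|x\|=\gamma$. Lemma B.3, applied to linear functions, shows that $\theta_t$ converges in direction to $\tilde x=\mu^{-2}\nabla\Phi(x)$. Statement 1 thus forces $\nabla\Phi(x)\parallel x$ near zero, so $\Phi$ is radial there. ∎

### B.4 Proofs of Propositions 3.6 and 4.4

**Proposition 3.6.** Let $S_{i,t}=\frac\alpha n\sum_{l<t}e^{-z_{i,l}}$ and $\tau_t=\sum_iS_{i,t}$. Lemmas B.2 and B.3 give $\theta_t=\sum_iS_{i,t}\tilde x_i+O(1)$ and $\|\theta_t\|\asymp\tau_t\to\infty$.

Suppose the direction tends to $w$ and $x_i^\top w>x_j^\top w$. Then $z_{i,t}-z_{j,t}\to\infty$, so $S_{i,t}/\tau_t\to0$. Any limit point $\pi$ of $(S_{i,t}/\tau_t)_i$ therefore satisfies Definition 3.5. ∎

**Proposition 4.4.** For part 1, (1) gives $\mathbb E_t\Delta_t=\frac{\alpha p}n\sum_i\varphi(z_{i,t})x_i+o(G_t)$. Lemma B.2 applies with $\delta=0$.

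For part 2, $\tilde x_i=pDx_i$, where $D$ acts on block $j$ as multiplication by $e^{\mu^2r_j^2/2}$. Theorem 3.3 gives $G_t\to0$. By (2), Lemma B.2 applies with $\delta=0$ to the process $D^{-1/2}\theta_t$ and the data $D^{1/2}x_i$. ∎

## C Proofs for Sparse and Block Perturbations

### C.1 The Pair Construction

Fix a mask and $\mu\le1$. Then $\tilde x=pT(x)$, where $T(x)=D(x)x$ and $D(x)$ is diagonal with
$$D_{jj}(x)=\mathbb E\big[e^{\mu^2\|Mx\|^2/2}\mid M_{jj}=1\big].$$
On the unit ball, these entries lie in $[1,\sqrt e]$ and are $\sqrt e$-Lipschitz. So $T$ is 4-Lipschitz there.

Choose distinct coordinate vectors $c_0,\dots,c_k$ and $c_0',\dots,c_k'$. In the block case, take the first family from block 1 and the second from block 2. Define the orthonormal vectors
$$e_i=(4c_i+3c_i')/5,\qquad f_i=(3c_i-4c_i')/5,$$
and put $\lambda_+=1/2$ and $\lambda_-=-1/4$.

**Lemma C.1.** Let $0\le\beta\le1/2$, $i\ge1$, and $x=\lambda_\pm e_i+\beta e_0$. Then $e_i^\top T(x)/\lambda_\pm\in[1,\sqrt e]$. The slopes $\kappa_\pm=f_i^\top T(x)/e_i^\top T(x)$ lie in $[0,3/4]$, do not depend on $i$, and satisfy
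$$\nu:=(\kappa_+-\kappa_-)/2\ge\mu^2/1000 .$$

*Proof.* Take $x=\lambda e_i+\beta e_0$ with $0<|\lambda|\le1/2$. Let $D,D'$ be the diagonal entries at $c_i,c_i'$, and let $r=D/D'$. Then
$$e_i^\top T(x)=\lambda\,\frac{16D+9D'}{25},\qquad\kappa=\frac{12(r-1)}{16r+9}.$$
Put $y=\mu^2\lambda^2/2\le1/8$. For blocks, $\log r=\frac7{25}(y+\mu^2\beta^2/2)$. For the sparse scheme, $\log r=g(16y/25)-g(9y/25)$, where $g(t)=t-\log(1-p+pe^t)$ and $(1-p)e^{-t}\le g'(t)\le1-p$.

In both cases $r\in[1,\sqrt e]$ and $d\log r/dy\ge1/10$. On that range, $d\kappa/dr=300/(16r+9)^2\ge0.23$. The values of $y$ at $\lambda_\pm$ differ by $3\mu^2/32$, which gives the bound. ∎

Put $\bar\kappa=(\kappa_++\kappa_-)/2$. For a matrix $A$ with $|A_{ij}|\le3$, a number $0<\gamma\le1/2$ and a small $\sigma>0$, define
$$x_i^\pm=\lambda_\pm e_i+\gamma e_0+\sigma\sum_{j=1}^kA_{ij}f_j,\qquad i=1,\dots,k.\tag{5}$$
These points lie in the open unit ball, and $e_0$ separates them with margin $\gamma$. Normalize their update directions by
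$$\hat x_i^\pm=\frac{T(x_i^\pm)}{|(e_1+\dots+e_k)^\top T(x_i^\pm)|}.$$

For $\pi=(\pi_i^\pm)\in\mathbb R^{2k}$, put $q_i=\pi_i^++\pi_i^-$ and $v_i=\pi_i^+-\pi_i^-$. By Lemma C.1 with $\beta=\gamma$ and the Lipschitz bound, the vector $\theta=\sum\pi_i^\pm\hat x_i^\pm$ satisfies
$$(e_i^\top\theta)_{i=1}^k=v+O(\sigma\|\pi\|),\qquad(f_i^\top\theta)_{i=1}^k=\nu q+\bar\kappa v+O(\sigma\|\pi\|).\tag{6}$$
The implied constants depend only on $k$, and polynomially. Also $0<e_0^\top\hat x_i^\pm\le9\gamma$.

### C.2 Proof of Theorem 3.7

Use (5) with $\gamma=1/2$. An equilibrium direction is a positive multiple of some $\theta=\sum\pi_i^\pm\hat x_i^\pm$, where the probability vector $\pi$ is supported on examples of least margin. The margins are $h+a_i+\lambda_\pm b_i$, where
$$h=\gamma e_0^\top\theta,\qquad b_i=e_i^\top\theta,\qquad a=\sigma A\xi,\qquad\xi=(f_j^\top\theta)_j .$$

If $b_i>0$ then $\pi_i^+=0$, and if $b_i<0$ then $\pi_i^-=0$. So $b_iv_i\le0$. By (6), $v=O(\sigma)$ and $\xi=\nu q+O(\sigma)$.

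If $q_i>|v_i|$, both members of pair $i$ have least margin, so that margin is $h+a_i$. Each $h+a_j$ is a convex combination of the two margins of pair $j$, and hence $a_i=\min_ja_j$. Thus all but $O(\sigma)$ of the mass of $q$ lies on minimizers of $A\xi$. It follows that
$$q^\top Aq\le\min_i(Aq)_i+O(\sigma/\nu).$$
The normalization of $(|\xi_j|)_j$ is $q+O(\sigma/\nu)$. Taking $\sigma=\varepsilon\mu^2/\mathrm{poly}(k)$ proves the first claim.

The data are rational when $A$ and $\sigma$ are. Since $\|\theta\|=O(1)$ and $\|\xi\|_1\ge\nu/2$, an approximation of $w$ to accuracy $\varepsilon\mu^2/\mathrm{poly}(k)$ still yields a $2\varepsilon$-equilibrium. Finding an equilibrium of a bimatrix game with inverse-polynomial additive error is PPAD-hard [19]. The standard symmetrization of a bimatrix game transfers this to symmetric equilibria. ∎

### C.3 Proof of Theorem 4.1

We use the following special case of [20, Theorem 2.2.4], which builds on results of Pemantle and of Brandière and Duflo.

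**(Trap avoidance.)** Let $Z_{t+1}-Z_t=\frac1t(H(Z_t)+\epsilon_{t+1}+r_{t+1})$, where $H$ is smooth, $r$ is adapted, and $\epsilon$ is a martingale difference sequence with finite conditional variances. Suppose $H(Z^*)=0$ and the Jacobian at $Z^*$ has an eigenvalue with positive real part. Suppose that, almost surely on an event $\Gamma$:

- the conditional covariance of $\epsilon_{t+1}$ has a positive definite limit, and its conditional fourth moment is bounded;
- $\sum\|r_t\|^2<\infty$ and $\sum_{l>t}l^{-2}\|\epsilon_l\|^2=o(t^{-1/2})$.

Then $\mathbb P(\Gamma\cap\{Z_t\to Z^*\})=0$.

**Step 1: the dataset and its drift.** Use (5) with $k=3$ and
$$A=\begin{pmatrix}-1&3&-2\\-2&-1&3\\3&-2&-1\end{pmatrix}.$$
The rows and columns sum to zero, and $y^\top Ay=-\frac32\|y\|^2$ for $y\perp\mathbf 1$. Since $\frac19\sum_i(x_i^++2x_i^-)=\gamma e_0$, the margin is exactly $\gamma$ and $w_\star=e_0$. Theorem 3.3 proves claim 1, for nearby data as well.

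Except in Step 3, the constants $c,C$ below are absolute. We choose $\sigma$ small in terms of $\nu$ alone.

Let $X$ be the $6\times d$ data matrix. Give $z\in\mathbb R^6$ linear coordinates $(h,a,b)$ by
$$z_i^\pm=h+a_i+\lambda_\pm b_i,\qquad a_1+a_2+a_3=0 .$$
Define $\hat K\pi=X\sum\pi_i^\pm\hat x_i^\pm$, and denote the coordinates of $\hat K\pi$ by $(\dot h,\dot a,\dot b)$.

Let $\bar\pi$ be uniform. Shifting the indices $1,2,3$ cyclically preserves the dataset and the law of $M$. So at $\bar\pi$ both vectors in (6) are multiples of $\mathbf 1$. The first sums to zero by our normalization, and $A$ annihilates the second. Hence
$$\hat K\bar\pi=\chi\mathbf 1\quad\text{for some }\chi>0.\tag{7}$$
For a probability vector $\pi$, let $\bar q=q-\mathbf 1/3$ and $\Xi=\|\bar q\|^2+\|v\|^2=2\|\pi-\bar\pi\|^2$. Applying (6) to $\pi-\bar\pi$ gives
$$\|\dot b-v\|\le C\sigma\sqrt\Xi,\qquad\|\dot a/\sigma-A(\nu\bar q+\bar\kappa v)\|\le C\sigma\sqrt\Xi.\tag{8}$$

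These properties persist for nearby data. Indeed, for $\sigma\ll\nu$, (8) shows that $\pi-\bar\pi\mapsto(\dot a,\dot b)$ is injective. With (7), this makes $\hat K$ invertible. After a small change of the data, we can therefore restore (7) by rescaling the six vectors $\hat x_i^\pm$ by factors close to 1. Then (8) holds with a larger $C$.

Let $P\theta$ be the $a$-coordinate of $X\theta$, divided by $\sigma$. For the data (5), $P\theta=A(f_j^\top\theta)_j$. By continuity, nearby data satisfy $\|P\|\le C$ and $w_\star^\top\hat x_i^\pm\le C\gamma$, and $\|Pw_\star\|$ is as small as we wish. We fix any such dataset.

By (2), the leading drift of $\theta_t$ is $\sum C_i^\pm e^{-\theta_t^\top x_i^\pm}\hat x_i^\pm$ for constants $C_i^\pm>0$. From now on, let
$$z_{i,t}^\pm=\theta_t^\top x_i^\pm-\log C_i^\pm,\qquad Y_t=\sum e^{-z_{i,t}^\pm},\qquad\pi_t=e^{-z_t}/Y_t,\qquad\tau_t=\sum_{l<t}Y_l .$$
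Then $\tau_t\to\infty$. For a function $V(z)$ with bounded gradient and Hessian, put $\dot V=\nabla V^\top\hat K\pi$. Lemma B.3 says that
$$V(z_t)-\sum_{l<t}Y_l\dot V(z_l)\quad\text{converges almost surely.}\tag{9}$$

**Step 2: a Lyapunov function.** Define
$$\Psi_0=\log\Big(\frac13\sum_ie^{-a_i}\Big),\qquad\Psi=\log\Big(\frac19\sum_ie^{-a_i}\big(e^{-b_i/2}+2e^{b_i/4}\big)\Big).$$
Both have bounded gradient and Hessian. By the AM–GM inequality, $\Psi\ge\Psi_0\ge0$, and both vanish at $(a,b)=0$.

Let $J_0=\sum_i(\pi_i^++2\pi_i^-)\in[1,2]$. Differentiating and using (8),
$$\dot\Psi=-\frac{v^\top\dot b+(3\bar q-v)^\top\dot a}{2J_0}\le-\tfrac14\|v\|^2+C\sigma\Xi.\tag{10}$$

Let $\hat q_i=e^{-a_i}/\sum_je^{-a_j}$. There is a scalar $\eta$ with $\pi_i^\pm=\eta\hat q_ie^{-\lambda_\pm b_i}$. Since $\lambda_+$ and $\lambda_-$ have opposite signs, $\eta\hat q_i$ lies between $\pi_i^+$ and $\pi_i^-$. So $|q_i-2\eta\hat q_i|\le|v_i|$. Summing gives $|1-2\eta|\le\|v\|_1$, and therefore
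$$\|q-\hat q\|_1\le2\|v\|_1.\tag{11}$$
By (8) and (11),
$$\dot\Psi_0/\sigma=-(\hat q-\mathbf 1/3)^\top\dot a/\sigma\ge\tfrac32\nu\|\bar q\|^2-C\|v\|\sqrt\Xi-C\sigma\Xi .$$
Now use $C\|v\|\sqrt\Xi\le\nu\Xi/4+C^2\|v\|^2/\nu$, and set $\Lambda=4C^2/\nu+6\nu$. For small $\sigma$, we have $\sigma\Lambda<1$ and
$$V:=\Psi_0/\sigma-\Lambda\Psi\quad\text{satisfies}\quad\dot V\ge\nu\,\Xi .\tag{12}$$

**Step 3: the equilibrium is avoided.** We show that $\Gamma=\{\sum Y_t\Xi_t<\infty\}$ has probability zero.

As a function of $z$, $\Xi$ has bounded gradient and Hessian, and (8) gives $|\dot\Xi|\le C\Xi$. By (9), $\Xi_t$ converges on $\Gamma$. Its limit is zero because $\sum Y_t=\infty$. Thus $(a_t,b_t)\to0$ and $Y_te^{h_t}\to6$ on $\Gamma$.

By (2), on $\Gamma$ the variable $e^{h_t}(h_{t+1}-h_t)$ is eventually bounded in absolute value by $CU_t$, and its conditional mean tends to $6\chi$. Since $\Delta_t\to0$, it differs from $e^{h_{t+1}}-e^{h_t}$ by $o(U_t)$. Fact (M) and the strong law for $U_t$ give $e^{h_t}/t\to6\chi$. Hence
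$$Z_t:=z_t-(\log t)\mathbf 1\longrightarrow Z^*:=\log(6\chi)\mathbf 1\quad\text{on }\Gamma.$$
The process $Z_t$ obeys the trap-avoidance recursion with
$$H(Z)=\hat Ke^{-Z}-\mathbf 1,\qquad\epsilon_{t+1}=tX(\Delta_t-\mathbb E_t\Delta_t),$$
and with $r_t=O(1/t)$ on $\Gamma$. By (7), $H(Z^*)=0$. We check the remaining hypotheses.

*Instability.* The Jacobian at $Z^*$ is $-\hat K/(6\chi)$. The linearization $J$ of the field $(\dot a,\dot b)$ at zero is the map induced by $-\hat K/6$ on $\mathbb R^6/\mathbb R\mathbf 1$. Let $Q$ be the Hessian of $V$ at its critical point $(a,b)=0$. The second-order terms of (12) give $y^\top QJy\ge c\|y\|^2$. Also $y^\top Qy>0$ for $y=(a,0)\neq0$, because $V(a,0)=(1/\sigma-\Lambda)\Psi_0(a)$. From such a starting point, $y^\top Qy$ grows exponentially along $\dot y=Jy$. So $J$, and hence the Jacobian, has an eigenvalue with positive real part.

*Moments.* On $\Gamma$, eventually $\|\epsilon_{t+1}\|\le C(1+U_t)$, which bounds the conditional fourth moment. The tail condition follows because $\sum_ll^{-3/2}(1+U_l)^2<\infty$ almost surely.

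*Covariance.* On $\Gamma$, as a function of $(\mathcal B,M,u)$, the vector $t\Delta_t$ converges pointwise to
$$\zeta=\sum_{j\in\mathcal B}\beta_j\sinh(\mu x_j^\top Mu)\,Mu$$
for constants $\beta_j>0$. By dominated convergence, the conditional covariance tends to that of $X\zeta$.

Let $\omega=X^\top y$ with $y\ne0$. Some value of $M$ with positive probability satisfies $M\omega\ne0$ and $x_j^\top Me_0>0$ for all $j$. In the sparse case, take $M=I$. In the block case, take block 1 or block 2; this is possible because $X$ has rank six on their union. Given this $M$ and any $\mathcal B$, the function $u\mapsto\omega^\top\zeta$ is a product of two nonzero analytic functions and vanishes at $u=0$. It is therefore not almost surely constant, and the limiting covariance is positive definite.

Trap avoidance now gives $\mathbb P(\Gamma)=0$.

**Step 4: distance from $w_\star$.** By (9) and (12),
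$$\|a_t\|/\sigma\ge\Psi_0(z_t)/\sigma\ge V(z_t)\ge\nu\sum_{l<t}Y_l\Xi_l-O(1).$$
Step 3 gives $\|a_t\|\to\infty$. The coordinates of $a_t$ sum to zero, so $\min_i\hat q_{i,t}\to0$. By (11), $\liminf\Xi_t\ge c$. The same display then gives $\|a_t\|/\sigma\ge c\nu\tau_t$ eventually.

On the other hand, Theorem 3.3 and Lemma B.3 give $\|\theta_t\|\le\sqrt2\,w_\star^\top\theta_t\le C\gamma\tau_t$ eventually. Since $a_t/\sigma-P\theta_t$ is constant, every limit point $w$ of the direction satisfies
$$\|Pw\|\ge c\nu/\gamma.\tag{13}$$
Our bounds on $\|P\|$ and $\|Pw_\star\|$, together with $\nu\ge\mu^2/1000$, prove claim 2.

**Step 5: oscillation.** Since $\Psi\ge0$, (9) and (10) give $\sum_{l<t}Y_l\|v_l\|^2\le C\sigma\tau_t+O(1)$. By Cauchy–Schwarz, eventually $\sum_{l<t}Y_l\|v_l\|\le C\sqrt\sigma\,\tau_t$. Then (8), (9) and (11) give
$$a_t/\sigma=\nu A\sum_{l<t}Y_l\hat q_l+O(\sqrt\sigma\,\tau_t).$$

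The first row of $A$ minus the second is $(1,4,-5)$. If $\hat q_{3,t}\to0$, then
$$(a_{1,t}-a_{2,t})/\sigma\ge(\nu-C\sqrt\sigma-o(1))\tau_t\to\infty,$$
so $\hat q_{1,t}\to0$. The same argument applies cyclically. If one coordinate of $\hat q_t$ tended to zero, all three would, which is impossible.

Thus, for each $i$, we have $a_{i,t}\le\min_ja_{j,t}+O(1)$ along a subsequence. So there is a limit point $w^{(i)}$ for which coordinate $i$ of $Pw^{(i)}$ is minimal. The coordinates sum to zero, and (13) gives $(Pw^{(i)})_i\le-c\nu/\gamma$.

Finally, choose $i$ with $(Pw^{(1)})_i>0$. Then $\|w^{(1)}-w^{(i)}\|\ge c\nu/\gamma$, which is claim 3. The sign of $(P\theta_t)_i$ changes infinitely often, which is claim 4 with the rows of $P$ as test points. ∎

### C.4 Proof of Theorem 4.2

Take $x^\pm=\lambda_\pm e_1-\gamma f_1$. The direction $-f_1$ has margin $\gamma$, and this is optimal because $(x^++2x^-)/3=-\gamma f_1$.

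Apply Lemma C.1 with $\beta=0$, and let $\omega=f_1-\bar\kappa e_1$. Then $\omega^\top T(\lambda_\pm e_1)\ge\nu/4$ and $\|\omega\|\le5/4$. For a small enough $c$,
$$\omega^\top T(x^\pm)\ge\nu/4-5\gamma>0.$$

On the event $\mathcal L(\theta_t)\to0$, (2) therefore gives $\mathbb E_t\,\omega^\top\Delta_t\ge c'G_t$ eventually, for some $c'>0$. The conditional variance is $O(G_t)$. By (M), $\omega^\top\theta_t$ is almost surely bounded below on this event. However,
$$-\omega=\tfrac13(1/\gamma+4\bar\kappa)\,x^++\tfrac13(2/\gamma-4\bar\kappa)\,x^-$$
has positive coefficients. On the same event both margins tend to $+\infty$, so $\omega^\top\theta_t\to-\infty$. The event must have probability zero. ∎

### C.5 Proof of Proposition 4.3

Let $\alpha\le1$, and let $t$ now index sweeps. By the first bound in (2), one step multiplies $G$ by at most $1+nU$. Every displacement within sweep $t$ is therefore at most $\alpha G_tU_t'$, where $U_t'$ is a fixed polynomial in that sweep's $N$ variables $U$. The $U_t'$ are i.i.d. and have all moments.

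By (1), $|\varphi_r(z+h)-\varphi_r(z)|\le|h|(\varphi_r(z)+|h|)$. Each block is visited once, so the mean increment of a sweep is
$$\frac{N\alpha}n\sum_i\bar g_i(z_{i,t})+O(\alpha^2G_t^2).$$
For small $\alpha$, Lemma B.2 applies with distortion $\delta+C\alpha<\gamma/2$. It gives $G_t\to0$, after which the lemma applies with $\delta$ itself. Displacements within sweeps tend to zero because $\sum G_t^2U_t'^2<\infty$.

The bound and the expansion in (2) thus hold for sweeps, with $U_t'$ in the bound and $N\alpha$ in the expansion. The proofs of Proposition 3.6 and Theorem 4.1 use only these estimates and the covariance argument in Step 3. There, $\zeta$ becomes a sum of $N$ independent terms, one per block. For each $\omega$, the term of block 1 or block 2 has positive variance by the same argument. ∎
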